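# How Many Factors Can Short-Lived Stocks Price?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many observed factors can enter a stochastic discount factor (SDF) estimated from individual stocks, when each stock is followed for only $\tau$ of the $T$ sample periods. Existing bias-corrected estimators need fewer than $\tau$ factors. We show that the limit is $\sqrt{T(\tau-1)}$. Our setting has $K\to\infty$ i.i.d. factors of comparable strength with independent sub-Gaussian components, stable cross-sectional moments of loadings, unknown time-varying residual variances, $\tau=o(K/\log K)$ and $\log T\le K$. If $K$ is below the limit by a fixed proportion, a least-squares estimator using $N$ stocks per period has squared error of order $K/T+K^3/(NT\tau)$. This rate is minimax whenever it is below one. If $K$ is above the limit by a fixed proportion and the factors are non-traded, no estimator is uniformly consistent, however large $N$ is. For traded factors, under further growth conditions, the smallest detectable mean squared alpha jumps at the same point, from $(NT\tau)^{-1/2}$ to $(KT\tau)^{-1/2}$.

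JEL classification codes: C23, C58, G12

Keywords: stochastic discount factor, unbalanced panel, many factors, minimax rate

## 1 Introduction

A linear factor model prices assets through a stochastic discount factor (SDF) that is affine in the factors. Kim and Korajczyk (2018, 2024) estimate this SDF directly from individual stocks. Few stocks last for decades, so they cut the $T$ sample periods into blocks of length $\tau$ and require complete histories only within a block. Stocks and their betas may change between blocks, provided that the cross-sectional moments of the betas stay fixed. Their estimator fits the factor model inside each block, and with their thirty-month blocks it is undefined beyond 21 factors. Lists of proposed factors are much longer than that. This paper asks whether the ceiling comes from the estimator or from the data.

The starting point is that each pair of dates in a block gives one linear equation for the second moments of the loadings. There are $T(\tau-1)/2$ such pairs, and with $K$ factors there are about $K^2/2$ moments. This suggests a limit of $\sqrt{T(\tau-1)}$ factors, which is about 132 for the 600 months and thirty-month blocks of Kim and Korajczyk. The count alone proves neither direction. The equations are noisy and share dates, so a small surplus of them might be useless. Conversely, the SDF has only $K$ coefficients, and it might be estimable long after the full matrix of moments has ceased to be.

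We prove that the count gives the correct limit, including its constant. We assume that the factors are i.i.d. with independent sub-Gaussian components and of comparable strength, that residual variances are unknown and may vary over time, and that $\tau=o(K/\log K)$ and $\log T\le K$. When $T(\tau-1)\ge(1+\epsilon)K^2$, a pooled regression with $N$ stocks per block estimates the SDF with squared error of order $K/T+K^3/(NT\tau)$. No estimator improves on this rate when it is below one. When $T(\tau-1)\le(1-\epsilon)K^2$ and the factors are non-traded, every estimator fails in some economy with probability tending to one, for any $N$.

The same limit governs tests of models with traded factors. With $K>\tau$, no individual alpha can be estimated. Below the limit, the mean squared alpha can nevertheless be estimated with an error of order $(NT\tau)^{-1/2}$, which does not involve $K$. Above the limit, a cross-section of any size is worth only about $K$ stocks for detecting alphas. This comparison assumes $N\ge K$, $\tau\le K^{1/4}$ and $T/(K\tau)\to\infty$.

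Earlier work on large cross-sections of stocks keeps the number of factors fixed and smaller than the history of each stock. Examples are Shanken (1992), Gagliardini et al. (2016), Kim and Skoulakis (2018) and Raponi et al. (2020) on risk premia, and Pesaran and Yamagata (2024) on alphas. Feng et al. (2020) and Kozak et al. (2020) allow many factors, but use portfolios that are observed throughout the sample. We allow many factors and short histories together, and we use no characteristics to link stocks over time.

Our regression comes from the literature on random coefficients. Its idea goes back to Hildreth and Houck (1968), and Katsevich et al. (2015) use it to recover a covariance matrix from projections. The closest recent work is Botosaru and Powell (2026), who build on Hermann and Holzmann (2025). They give rank conditions and limit theory for panels with more random coefficients than periods, with the number of coefficients held fixed. In growing dimension, Cai and Zhang (2015), Chen et al. (2015) and Azizyan et al. (2018) study matrix recovery from independent measurements or projections, and Maillard et al. (2024) derive Bayes-optimal errors for independent quadratic measurements. Our measurements are dependent, all stocks in a block share one projection, and our targets are particular functionals of the matrix. To our knowledge, the threshold for the SDF, the minimax rate and the jump in the detection boundary are new.

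Section 2 describes the economy. Section 2.1 introduces the regression, and Section 2.2 gives the upper and lower bounds for the SDF. Section 3 treats pricing errors of traded factor models, and Section 4 concludes. The appendices contain the proofs.

## 2 Economy

The sample consists of $B$ blocks of $\tau\ge2$ periods, so $T=B\tau$. Each block contains $N$ stocks, whose excess returns satisfy

$$R_{i,t}=\alpha_i+\beta_i'f_t+e_{i,t}.\tag{2.1}$$

The $K$ factors $f_t$ are observed. The residuals have mean zero and are uncorrelated with the factors. The stocks and their coefficients may be replaced in each block.

Write $x_t=(1,f_t')'$ and let $F$ denote the whole factor history. For block $b$, let $X_{[b]}$ be the matrix with rows $x_t'$, let $R_{[b]}$ be the $N\times\tau$ matrix of returns, and put $Y_{[b]}=R_{[b]}'R_{[b]}/N$. The population second moments of $(\alpha_i,\beta_i')'$ form the positive semidefinite matrix

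$$\Omega=\begin{bmatrix}a&c'\\ c&V\end{bmatrix}.$$

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. A constant $L\ge5$ is fixed throughout.

**Assumption 1.** *The factors are $f_t=\mu+\Sigma^{1/2}\xi_t$, with $\Sigma$ positive definite. The $\xi_t$ are i.i.d. and have independent coordinates with mean zero, variance one and $\mathbb E\exp(\xi_{t,k}^2/L)\le2$.*

**Assumption 2.** *(i) The matrix $S_{[b]}=\mathbb E[Y_{[b]}\mid F]$ equals $X_{[b]}\Omega X_{[b]}'+\operatorname{diag}(\sigma_t^2)$. The unknown variances $\sigma_t^2$ may depend on $F$, and $0\le\sigma_t^2\le L(1+|\xi_t|^2/K)$.*

*(ii) For all symmetric $\tau\times\tau$ matrices $Q_1,\dots,Q_B$,*

$$\operatorname{Var}\Big(\sum_b\operatorname{tr}(Q_bY_{[b]})\,\Big|\,F\Big)\le\frac LN\sum_b\|S_{[b]}\|^2\|Q_b\|_F^2 .$$

Part (i) is a finite-sample version of Assumption 4(ii) in Kim and Korajczyk (2018): the moments of the loadings are stable and the residual covariance matrix is diagonal. Part (ii) says that cross-sectional averaging works at the usual rate. It holds, for example, if the stocks are independent and Gaussian given $F$.

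**Assumption 3.** *The eigenvalues of $K\Sigma^{1/2}V\Sigma^{1/2}$ lie in $[1/L,L]$.*

Under this scaling, a typical stock has variance of order one, and each factor accounts for a share of order $1/K$.

Exact factor pricing with risk premia $\lambda$ means that $\alpha_i=\beta_i'\gamma$, where $\gamma=\lambda-\mu$. The vector $\gamma$ is zero for traded factors and is unknown otherwise. Under exact pricing, $c=V\gamma$ and $a=\gamma'V\gamma$, and the SDF with mean one is

$$m(f)=1-(f-\mu)'\Sigma^{-1}\lambda .\tag{2.2}$$

Let $\mathcal P$ be the class of economies that satisfy Assumptions 1–3, exact pricing and $\lambda'\Sigma^{-1}\lambda\le L$. An estimator is any affine function $\widehat m$ computed from the returns and factors. Its loss is

$$\mathcal L(\widehat m)=\int(\widehat m-m)^2\,dP_f ,$$

where $P_f$ is the distribution of $f_t$.

### 2.1 Motivation using Pairs of Dates

The bias correction of Kim and Korajczyk inverts the Hadamard square of a $\tau\times\tau$ projection of rank $\tau-K-1$. That square has rank at most $(\tau-K-1)(\tau-K)/2$. For $\tau=30$, invertibility therefore requires $K\le21$.

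No inversion within a block is needed if we discard the diagonal of $Y_{[b]}$. Call $(s,t)$ a *pair* if $s<t$ are dates in the same block. There are $M=T(\tau-1)/2$ pairs. For each of them, the cross-sectional average $y_{st}=N^{-1}\sum_iR_{i,s}R_{i,t}$ satisfies

$$\mathbb E[y_{st}\mid F]=x_s'\Omega x_t .\tag{2.3}$$

The residual variances do not appear in (2.3), and $\Omega$ is common to all blocks. We therefore run one pooled regression over symmetric matrices:

$$\widehat\Omega=\begin{bmatrix}\widehat a&\widehat c\,'\\ \widehat c&\widehat V\end{bmatrix}=\arg\min_{Q=Q'}\sum_{\text{pairs}}(y_{st}-x_s'Qx_t)^2 .\tag{2.4}$$

Let $\widehat\mu$ and $\widehat\Sigma$ be the sample mean and covariance of the factors. In the normalization $1+f'\delta$ used by Kim and Korajczyk, a value $g$ for $\gamma$ gives the coefficients

$$\delta(g)=-\big[\widehat\Sigma+(g+\widehat\mu)\widehat\mu'\big]^{-1}(g+\widehat\mu).$$

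**Proposition 2.1.** *Fix $K\ge1$, $\tau\ge2$ and the parameters of an economy in $\mathcal P$, with $\Sigma+\lambda\mu'$ invertible. Let $\widetilde\gamma=\widehat V^{-1}\widehat c$. As $N,T\to\infty$ at any relative rate, $\widetilde\gamma-\gamma=O_p((NT)^{-1/2})$ and $\sqrt T\,(\delta(\widetilde\gamma)-\delta(\gamma))\xrightarrow{p}0$.*

Lemmas A.13, A.14 and A.30 of Kim and Korajczyk (2018) imply that, under their conditions, their excess-return estimator also equals $\delta(\gamma)+o_p(T^{-1/2})$. Blocks of two periods thus give their limiting distribution for any fixed number of factors. Proposition 2.1 is a routine application of the random-coefficient idea. It shows that any real limit on $K$ must depend on $T$ as well as $\tau$.

### 2.2 Estimation with Many Factors

From now on, $N$, $\tau$ and $T$ are sequences indexed by $K$, and $\epsilon\in(0,1)$ is fixed.

**Assumption 4.** *As $K\to\infty$, $\tau\log K/K\to0$ and $\log T\le K$.*

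#### 2.2.1 SDF Estimator

With many factors, $\widehat V$ may have a few eigenvalues near zero, so we trim its inverse. Let $\bar\mu$ and $\bar\Sigma$ be the factor mean and covariance over the first $\lceil B/2\rceil$ blocks. Run (2.4) on all blocks with the standardized factors $\bar\Sigma^{-1/2}(f_t-\bar\mu)$, and denote the resulting estimates by $\widehat c^*$ and $\widehat V^*$. Form $\widehat V^{*+}$ by inverting the eigenvalues of $\widehat V^*$ whose modulus is at least $1/(8LK)$ and setting the others to zero. Define

$$\widehat\gamma=\bar\Sigma^{1/2}\widehat V^{*+}\widehat c^*-\bar\mu,\qquad \widehat m(f)=1-(f-\widehat\mu)'\widehat\Sigma^{-1}(\widehat\gamma+\widehat\mu).\tag{2.5}$$

If no eigenvalue is trimmed, then $\widehat\gamma=\widetilde\gamma$.

**Theorem 2.1.** *Let Assumption 4 hold and suppose that $T(\tau-1)\ge(1+\epsilon)K^2$. Uniformly over $\mathcal P$, the solution of (2.4) is unique with probability tending to one, and*

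$$(\widehat\gamma-\gamma)'\Sigma^{-1}(\widehat\gamma-\gamma)=O_p\Big(\frac{K^3}{NT\tau}\Big),\qquad \mathcal L(\widehat m)=O_p(\rho),\qquad\text{where }\ \rho=\frac KT+\frac{K^3}{NT\tau}.$$

The first term of $\rho$ is the cost of estimating the factor moments, and it is present even for traded factors. The second is the cost of learning $\gamma$ from the stocks. For a given number $NT$ of returns, it is inversely proportional to the lifetime $\tau$. It is negligible relative to the first term when $N\tau/K^2\to\infty$.

The main step of the proof shows that a surplus of $\epsilon K^2/2$ equations is enough to stabilize the regression. Each coordinate of $\widehat\Omega$ then has an error of the same order as if the regressors were orthogonal (Lemmas B.2 and B.3).

The upper eigenvalue bound in Assumption 3 is used only to bound $\bar s=\max_b\|S_{[b]}\|$. If a dominant factor violates that bound, the theorem holds with $K^3/(NT\tau)$ multiplied by $\bar s^{\,2}$.

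#### 2.2.2 Lower Bounds

The next theorem shows that neither the rate nor the threshold can be improved.

**Theorem 2.2.** *There is an absolute constant $c_0>0$ such that the following hold as $K\to\infty$, for any sequences $N\ge1$, $\tau\ge2$ and $T$.*

*(i) The rate cannot be improved:*

$$\liminf\ \inf_{\widehat m}\sup_{\mathcal P}\Pr\big(\mathcal L(\widehat m)\ge c_0\min\{1,\rho\}\big)\ge\tfrac12 .$$

*(ii) If $T(\tau-1)\le(1-\epsilon)K^2$, then*

$$\inf_{\widehat m}\sup_{\mathcal P}\Pr\big(\mathcal L(\widehat m)\ge c_0\epsilon^2\big)\to1 .$$

Part (ii) says more than that $\Omega$ is unidentified, since a lack of identification could leave the SDF determined up to a vanishing error. The proof shows that the directions of $V$ which the data cannot see move $\gamma=V^{-1}c$ by a fixed amount. The pricing restriction $a=c'V^{-1}c$ supplies one more equation, but this does not help, even if it is observed exactly.

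The proof of (ii) uses the freedom in the residual variances. If they are known to equal one, the same proof gives (ii) with $\tau+1$ in place of $\tau-1$.

Theorems 2.1 and 2.2 together characterize consistency.

**Corollary 2.1.** *Let Assumption 4 hold, and let $K^2/(T(\tau-1))$ converge to a limit in $[0,\infty]$ other than one. An SDF estimator that is uniformly consistent over $\mathcal P$ exists if and only if this limit is below one and $K^3/(NT\tau)\to0$.*

## 3 Pricing Errors of Traded Factor Models

If the factors are traded excess returns, the candidate SDF is (2.2) with $\lambda=\mu$, and it can be estimated without any stocks. The stocks are needed to test it. The pricing error of stock $i$ is $\alpha_i$, so the mean squared pricing error is the corner entry $a$ of $\Omega$.

Let $\mathcal Q$ be the class of economies that satisfy Assumptions 1–3, $\mu'\Sigma^{-1}\mu\le L$ and $a\le L/K$. Given $0<a_K\le1/K$, we test $a=0$ against $a\ge a_K$ within $\mathcal Q$. The *risk* of a test is the sum of its worst-case probabilities of type I and type II error.

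Below the threshold we use $\widehat a$ from (2.4). Above it, put $\bar m(f)=1-(f-\bar\mu)'\bar\Sigma^{-1}\bar\mu$, and let $\widetilde a$ be the average of $y_{st}\bar m(f_s)\bar m(f_t)$ over the pairs in the last $\lfloor B/2\rfloor$ blocks.

**Theorem 3.1.** *Let Assumption 4 hold, with $N\ge K$, $\tau\le K^{1/4}$ and $T/(K\tau)\to\infty$. Consider either of the two cases in*

$$a^*=\begin{cases}(NT\tau)^{-1/2}&\text{if }T(\tau-1)\ge(1+\epsilon)K^2,\\[2pt] (KT\tau)^{-1/2}&\text{if }T(\tau-1)\le(1-\epsilon)K^2.\end{cases}$$

*(i) If $a_K/a^*\to\infty$, the test that rejects when $\widehat a>a_K/2$ in the first case, and when $\widetilde a>a_K/2$ in the second, has risk tending to zero. In the first case, moreover, $\widehat a-a=O_p(a^*)$ uniformly over $\mathcal Q$.*

*(ii) If $a_K/a^*\to0$, the smallest risk of any test tends to one.*

The jump has a simple source. Each $y_{st}$ contains cross-sectional noise of size $N^{-1/2}$ and a systematic term of size $K^{-1/2}$. Below the threshold, the regression removes the systematic term completely. Above it, no procedure can reduce the order of that term, and adding stocks does not average it away. A small proportional increase in the number of factors can therefore raise the smallest detectable mean squared alpha by a factor of order $\sqrt{N/K}$.

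## 4 Conclusion

When the moments of the loadings are stable, the lifetime of a stock does not cap the number of factors that can be priced. Under our assumptions, the cap is $\sqrt{T(\tau-1)}$. Below it, one pooled regression gives rate-optimal estimates of the SDF and rate-optimal tests of pricing errors. Above it, the SDF of a model with non-traded factors cannot be estimated consistently over the class. In the regime of Theorem 3.1, the detection rate for traded models then stops improving once there are $K$ stocks.

These results are asymptotic, and we report no simulations or empirical estimates. The figure of 132 factors indicates where the threshold lies. It does not promise precise estimates there, because $K/T$ is not small. Our assumptions also exclude serially dependent factors, omitted pervasive factors, and exit that depends on residual returns. The case $K^2/(T(\tau-1))\to1$ remains open.

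## A Proofs

Constants $C$ depend only on $L$ and $\epsilon$. Except in Proposition 2.1, $K$ is large and stochastic orders are uniform over the relevant class. We use the Efron–Stein, Fano, Poincaré and Gaussian concentration inequalities in their standard forms (Boucheron et al., 2013).

**Coordinates for the upper bounds.** The regression (2.4) is equivariant under invertible affine changes of the factors. So is (2.5), because such a change transforms the standardized factors orthogonally. We therefore take $x_t=(1,\xi_t')'$ and express $\Omega$ in these coordinates. Then $\mathbb Ex_tx_t'=I$, and $\|\Omega\|\le C/K$ in both $\mathcal P$ and $\mathcal Q$. In $\mathcal P$, this amounts to setting $\mu=0$, $\Sigma=I$ and $\gamma=\lambda$.

Put $n=K+1$ and $q=\tau(\tau-1)/2$, so that $M=Bq\ge T\tau/4$. Let $\mathbb S$ be the space of symmetric $n\times n$ matrices with the Frobenius inner product. Its dimension is $D=n(n+1)/2$. The regressor for a pair is

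$$z_{st}=(x_sx_t'+x_tx_s')/2\in\mathbb S .$$

Let $Z_b$ be the $D\times q$ matrix of regressors in block $b$. Put $P_b=Z_bZ_b'$, $A=\sum_bP_b$ and $\Delta=\widehat\Omega-\Omega$. When $A$ is invertible,

$$\Delta=A^{-1}\sum_{\text{pairs}}z_{st}\,(y_{st}-\mathbb E[y_{st}\mid F]).\tag{A.1}$$

We use two standard sub-Gaussian bounds (Vershynin, 2018, Theorems 4.4.5 and 4.6.1). First, $\Pr(\|X_{[b]}\|>C\sqrt K)\le2e^{-2K}$ for $\tau\le K$. Since $B\le e^K$, Assumption 2(i) then gives $\bar s=O_p(1)$. Second, if $K/T\to0$, the sample mean and covariance of $\xi_t$ are within $O_p(\sqrt{K/T})$ of $0$ and $I$, in Euclidean and operator norm respectively. The same holds on the first half of the sample.

**Economies for the lower bounds.** Take $f_t\sim\mathcal N(\mu,I)$. Given $F$, draw all coefficients $(\alpha_i,\beta_i')'\sim\mathcal N(0,\Omega)$ and all residuals $e_{i,t}\sim\mathcal N(0,\sigma_t^2)$ independently, afresh in each block. The return histories in block $b$ are then independent $\mathcal N(0,S_{[b]})$ vectors, so Assumption 2(ii) holds.

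We use two choices of residual variance. The first is $\sigma_t^2=1$. For $S,\widetilde S\succeq I$, bounding the Kullback–Leibler divergence by its symmetrized version gives

$$\operatorname{KL}\big(\mathcal N(0,S),\mathcal N(0,\widetilde S)\big)\le\tfrac12\operatorname{tr}\big[(S-\widetilde S)\widetilde S^{-1}(S-\widetilde S)S^{-1}\big]\le\tfrac12\|S-\widetilde S\|_F^2 .\tag{A.2}$$

The second choice, for $\mu=0$ and $\|\Omega\|\le4/K$, is

$$\sigma_t^2=1+4|x_t|^2/K-x_t'\Omega x_t .\tag{A.3}$$

It satisfies Assumption 2(i) and makes the diagonal of $S_{[b]}$ free of $\Omega$. Given $F$, the law of the returns then depends on $\Omega$ only through the $M$ numbers in (2.3).

For the second choice we use a prior on $V$. Let $W$ be a standard Gaussian vector in the space of symmetric $K\times K$ matrices, independent of $F$. Set

$$\eta=\sqrt\epsilon/100,\qquad U=I+\eta W/\sqrt K,\qquad V=U/K,\qquad \mathcal G=\{\|W\|\le2\sqrt K\}.\tag{A.4}$$

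We have $\mathbb EW^2=\frac{K+1}2I$. Also $\|W\|/\sqrt K\xrightarrow{p}\sqrt2$, so $\Pr(\mathcal G)\to1$. On $\mathcal G$ we have $\|U-I\|\le2\eta$, and Assumption 3 holds.

**Proof of Proposition 2.1** By Lemma B.1(i) and the law of large numbers, $A/M\xrightarrow{p}I$. By Assumption 2(ii), the conditional covariance of the sum in (A.1) is at most $LN^{-1}\sum_b\|S_{[b]}\|^2P_b$. The trace of this matrix has expectation $O(B/N)$. Hence $\Delta=O_p((NT)^{-1/2})$. Both claims follow because matrix inversion is smooth at $V$ and at $\Sigma+\lambda\mu'$. □

**Proof of Theorem 2.1** Uniqueness follows from Lemma B.2, which also defines the $\sigma$-field $\mathcal F_0$.

Let stars denote standardized coordinates. Then $x_t^*=\Lambda x_t$, where $\Lambda$ is $\mathcal F_0$-measurable and $\|\Lambda-I\|\xrightarrow{p}0$. The estimation error in these coordinates is $\Delta^*=(\Lambda^{-1})'\Delta\Lambda^{-1}$. Put $U^*=KV^*$ and $\widehat U^*=K\widehat V^*$. With probability tending to one,

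$$\|\Lambda^{-1}\|\le2,\qquad U^*\succeq I/(2L),\qquad |\gamma^*|\le C .$$

For $w\in\mathbb R^n$, the quadratic form $Q\mapsto|Qw|^2$ on $\mathbb S$ has trace $(n+1)|w|^2/2$. Thus $|\Delta^*w|^2$ is a quadratic form in $\Delta$ with trace at most $Cn|w|^2$. By Lemma B.3, any $\mathcal F_0$-measurable vectors $w_j$ with $\sum_j|w_j|^2\le C$ satisfy

$$\sum_j|K\Delta^*w_j|^2=O_p\big(K^3/(NM)\big).\tag{A.5}$$

Let $\Pi$ be the projection on the trimmed eigenvectors, and put $\widehat\gamma^*=\widehat V^{*+}\widehat c^*$. Then

$$\widehat\gamma^*-\gamma^*=\widehat V^{*+}(\widehat c^*-\widehat V^*\gamma^*)-\Pi\gamma^* .\tag{A.6}$$

Since $c^*=V^*\gamma^*$, the vector in parentheses consists of the last $K$ coordinates of $\Delta^*(1,-\gamma^{*\prime})'$. Also $\|\widehat V^{*+}\|\le8LK$. So (A.5) bounds the square of the first term.

For the second term, put $\ell=1/(8L)$ and $g_j=(U^*)^{-j}\gamma^*$. Then $\ell^j|g_j|\le4^{-j}|\gamma^*|$. Because $\Pi$ commutes with $\widehat U^*$,

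$$\Pi g_j=\widehat U^*\Pi g_{j+1}-\Pi(\widehat U^*-U^*)g_{j+1},$$

and hence

$$|\Pi g_j|\le\ell\,|\Pi g_{j+1}|+|(\widehat U^*-U^*)g_{j+1}| .$$

Iterating this inequality and applying Cauchy–Schwarz gives

$$|\Pi\gamma^*|^2\le\ell^{-2}\sum_{j\ge1}\big|(\widehat U^*-U^*)\,2^{j/2}\ell^jg_j\big|^2 .$$

Now (A.5) applies with $w_j=2^{j/2}\ell^j(0,g_j')'$. Since $\widehat\gamma-\gamma=\bar\Sigma^{1/2}(\widehat\gamma^*-\gamma^*)$, the first bound of the theorem follows.

Finally, with $\widehat\lambda=\widehat\gamma+\widehat\mu$,

$$\mathcal L(\widehat m)=|\widehat\Sigma^{-1}\widehat\lambda-\lambda|^2+(\widehat\mu'\widehat\Sigma^{-1}\widehat\lambda)^2 .$$

We have $K/T\le\tau/K\to0$. The bounds on $\widehat\gamma$, $\widehat\mu$ and $\widehat\Sigma$ therefore make this expression $O_p(\rho)$. □

**Proof of Theorem 2.2** In all the economies below, $\Sigma=I$. Thus $\mathcal L(\widehat m)\ge|\widehat\lambda-\lambda|^2$, where $-\widehat\lambda$ now denotes the slope of an arbitrary estimator $\widehat m$.

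*Part (i).* Let $0<\theta\le1$. By the Varshamov–Gilbert bound, there is a set $\Theta\subset\{\pm\theta/\sqrt K\}^K$ with at least $e^{K/8}$ elements and pairwise distances in $[\theta,2\theta]$. Take $V=I/K$ and $\sigma_t^2=1$.

First let $\mu=0$ and $\gamma\in\Theta$. All elements of $\Theta$ have the same length. For two of them that differ by $d$, the matrices $S_{[b]}$ therefore differ by $K^{-1}(F_{[b]}d\mathbf 1'+\mathbf 1d'F_{[b]}')$, where $F_{[b]}$ has rows $f_t'$. The squared Frobenius norm of this difference has mean at most $16\tau^2\theta^2/K^2$. By (A.2), the divergence between the full samples is at most $8NT\tau\theta^2/K^2$. Choose $\theta^2=\min\{1,K^3/(256NT\tau)\}$.

Next let $\gamma=0$ and $\mu\in\Theta$. The conditional law of the returns does not depend on $\mu$, so the divergence is at most $2T\theta^2$. Choose $\theta^2=\min\{1,K/(64T)\}$.

In both families, $\lambda$ ranges over $\Theta$ and all divergences are at most $K/32$. By Fano's inequality, $|\widehat\lambda-\lambda|\ge\theta/2$ with probability at least $3/4-o(1)$ in some member of the family. Taking the family with the larger $\theta$ proves (i).

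*Part (ii).* Take $\mu=0$ and use (A.3) and (A.4). Draw $u$ uniformly from the unit sphere, independently of $F$ and $W$, and set

$$\gamma=U^{-1}u,\qquad\kappa=u'U^{-1}u .$$

On $\mathcal G$ we have $|\gamma-u|\le3\eta$, $\kappa\in[1/2,2]$ and $\|\Omega\|\le4/K$, so the economy belongs to $\mathcal P$. Put $r=\eta\sqrt\epsilon/20=\epsilon/2000$. It suffices to show that, uniformly over estimators,

$$\Pr\big(\mathcal G,\ |\widehat\lambda-\gamma|\le r\big)\to0 .\tag{A.7}$$

*Step 1. What the data reveal.* Let $\mathcal K$ be the space of symmetric $K\times K$ matrices $Q$ such that $f_s'Qf_t=0$ for all pairs, and let $\Pi$ now be the projection on $\mathcal K$. The dimension $d$ of $\mathcal K$ satisfies

$$d\ge K(K+1)/2-M\ge\epsilon K(K+1)/2 .$$

Put $W_0=W-\Pi W$. For each pair,

$$Kx_s'\Omega x_t=f_s'(I+\eta W_0/\sqrt K)f_t+u'(f_s+f_t)+\kappa .$$

The returns can therefore be generated from $(F,u,W_0,\kappa)$ and independent auxiliary normal variables. Condition on $F$, $u$, $W_0$ and the auxiliary variables. On $\mathcal G$, the estimator is then a measurable function $h(\kappa)$, while $\Pi W$ is still standard Gaussian on $\mathcal K$.

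*Step 2. Most directions $u$ are poorly observed.* Put $\Xi=\mathbb E[(\Pi W)^2\mid F]$. Then $\Xi\preceq\mathbb EW^2\preceq KI$ and $\operatorname{tr}\Xi=d$. For any symmetric $Q$, we have $\mathbb E(u'Qu)^2\ge2\|Q\|_F^2/(K(K+2))$. Given $F$, it follows that

$$\mathbb E\|\Pi(uu')\|_F^2\ge\epsilon\,\frac{K+1}{K+2},\qquad \mathbb E\,\frac{u'\Xi u}K\ge\frac\epsilon2 .$$

Both quantities are 4-Lipschitz functions on the sphere, so their variances are $O(1/K)$. With probability tending to one,

$$\|\Pi(uu')\|_F^2\ge\epsilon/2,\qquad u'\Xi u\ge\epsilon K/4 .\tag{A.8}$$

We assume (A.8) from here on.

*Step 3. Removing the dependence on $\kappa$.* Let $Q=\Pi(uu')/\|\Pi(uu')\|_F$. Write $\Pi W=\omega Q+W_2$, where $\omega$ is standard normal and independent of $W_2$. On $\mathcal G$,

$$\gamma'Q\gamma\ge u'Qu-\|\gamma\gamma'-uu'\|_F\ge\sqrt{\epsilon/2}-7\eta\ge\sqrt\epsilon/2 .$$

For fixed $W_2$, the values of $\omega$ for which $\mathcal G$ holds form an interval, because $\mathcal G$ is convex. On that interval,

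$$\frac{\partial\kappa}{\partial\omega}=-\frac{\eta}{\sqrt K}\,\gamma'Q\gamma\le-\frac{\eta\sqrt\epsilon}{2\sqrt K}.\tag{A.9}$$

Put $U_2=I+\eta(W_0+W_2)/\sqrt K$. For $g\in\mathbb R^K$, let $E(g)$ be the event that $|g-u|\le4\eta$ and $|U_2g-u|\le2r$. This event does not involve $\omega$.

Suppose that $\mathcal G$ holds, that $|\omega|\le K^{1/4}$, and that $|h(\kappa)-\gamma|\le r$. Then $|h(\kappa)-u|\le4\eta$, and

$$|U_2h(\kappa)-u|\le\|U\|\,r+2\eta K^{-1/4}\le2r .$$

So $E(h(\kappa))$ holds. We now change variables from $\omega$ to $\kappa$ using (A.9), and apply Fubini's theorem. The conditional probability of the event in (A.7) is at most

$$\Pr(|\omega|>K^{1/4})+\frac{2\sqrt K}{\eta\sqrt\epsilon}\int_{1/2}^2\Pr\big(E(h(p))\big)\,dp .\tag{A.10}$$

*Step 4. A fixed guess is exponentially unlikely to succeed.* Fix $g$ with $|g-u|\le4\eta$. By (A.8),

$$(g'\Xi g)^{1/2}\ge\sqrt{\epsilon K}/2-4\eta\sqrt K=0.46\sqrt{\epsilon K}.$$

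Hence $\mathbb E|W_2g|^2=g'\Xi g-|Qg|^2\ge0.21\epsilon K-2$.

The variable $\zeta=(\sqrt K/\eta)|U_2g-u|$ is the norm of $W_2g$ plus a fixed vector, so $\mathbb E\zeta^2\ge\mathbb E|W_2g|^2$. It is a $\sqrt2$-Lipschitz function of $W_2$. Its variance is therefore at most 2, and $\mathbb E\zeta\ge0.4\sqrt{\epsilon K}$. The event $E(g)$ requires $\zeta\le0.1\sqrt{\epsilon K}$. Gaussian concentration gives $\Pr(E(g))\le e^{-\epsilon K/50}$.

Thus (A.10) tends to zero, which proves (A.7) and part (ii). For the variant with $\sigma_t^2=1$, add the $T$ equations $f_t'Qf_t=0$ to the definition of $\mathcal K$. □

**Proof of Theorem 3.1** *Part (i).* In the coordinates $x_t=(1,\xi_t')'$, we have $a=v'\Omega v$ and $\widehat a=v'\widehat\Omega v$, where $v=(1,-\mu'\Sigma^{-1/2})'$ and $|v|\le C$. The quadratic form $Q\mapsto(v'Qv)^2$ has trace $|v|^4$. In the first case, Lemma B.3 therefore gives $\widehat a-a=O_p(a^*)$, and the claim follows.

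In the second case, write $\bar m(f_t)=w'x_t$. Then $|w-v|=O_p(\sqrt{K/T})$. Since $\|\Omega\|\le C/K$,

$$(w'\Omega w)^{1/2}=a^{1/2}+O_p(T^{-1/2}).$$

Condition on the factors in the first half of the sample, with $|w|\le C$. For pairs in the second half, put $h_{st}=(x_s'\Omega x_t)(w'x_s)(w'x_t)$. Its mean is $w'\Omega w$. By (B.1) and (B.2),

$$\mathbb Eh_{st}^2\le C\|\Omega\|_F^2\le C/K,\qquad \mathbb E\big(\mathbb E[h_{st}\mid x_t]\big)^2\le C|\Omega w|^2\le C/K^2 .$$

Each pair shares a date with fewer than $2\tau$ other pairs, and disjoint pairs are independent. The average of the $h_{st}$ therefore has variance at most $C/(KM)$. By Assumption 2(ii) and $\bar s=O_p(1)$, this average differs from $\widetilde a$ by $O_p((NM)^{-1/2})$. Since $N\ge K$,

$$\widetilde a=\big(a^{1/2}+O_p(T^{-1/2})\big)^2+O_p(a^*).$$

The condition $T\ge K\tau$ gives $1/T\le a^*$. Hence the risk tends to zero when $a_K/a^*\to\infty$.

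*Part (ii).* Take $\mu=0$ and $\Omega=\operatorname{diag}(a,V)$, with $a=0$ or $a=a_K$.

In the first case, let $V=I/K$ and $\sigma_t^2=1$. The two matrices $S_{[b]}$ differ by $a_K\mathbf 1\mathbf 1'$. By (A.2), the divergence is at most $NT\tau a_K^2/2$, which tends to zero.

In the second case, use (A.3) and the prior (A.4), conditioned on $\mathcal G$. The data are a randomization of $F$ and the $M$-vector with entries

$$x_s'\Omega x_t=a+K^{-1}f_s'f_t+\eta K^{-3/2}f_s'Wf_t .$$

Removing the conditioning on $\mathcal G$ changes the law of this vector by $o(1)$ in total variation. Given $F$, the vector is then Gaussian with covariance $\eta^2K^{-3}\Gamma$, where $\Gamma$ is defined in Lemma B.4. By that lemma, the conditional divergence between the two hypotheses is

$$\frac{a_K^2K^3}{2\eta^2}\,\mathbf 1'\Gamma^{-1}\mathbf 1=O_p(a_K^2KM)=o_p(1).$$

In both cases, Pinsker's inequality and bounded convergence show that the total variation distance between the two laws of the data tends to zero. Every test therefore has risk at least $1-o(1)$. □

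## B Supplementary Proofs

Let $x$ and $y$ be independent copies of $x_t=(1,\xi_t')'$. The coordinates of $\xi_t$ are independent and have bounded fourth moments. So for every $n\times n$ matrix $H$,

$$\mathbb E(x'Hx)^2\le(\operatorname{tr}H)^2+C\|H\|_F^2 .\tag{B.1}$$

Applying (B.1) twice gives, for $Q\in\mathbb S$,

$$\mathbb E(x'Qy)^4\le C\,\mathbb E|Qy|^4\le C\|Q\|_F^4 .\tag{B.2}$$

The first lemma extends variance bounds for a single random tensor, as in Bryson et al. (2021), to the overlapping pairs of a block.

**Lemma B.1.** *Let Assumption 1 hold. Let $Z$ and $P=ZZ'$ belong to one block, and let $G$ be a nonrandom positive semidefinite operator on $\mathbb S$. Then*

*(i) $\mathbb EP=qI$.*

*If $\tau\le K$, then also*

*(ii) $\mathbb E\operatorname{tr}[(Z'GZ)^2]\le q\,[(\operatorname{tr}G)^2+C\tau n\operatorname{tr}G^2]$,*

*(iii) $\mathbb E[PGP]\preceq Cq\,(\operatorname{tr}G+\tau n\|G\|)\,I$.*

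*The same statements hold for symmetric $K\times K$ matrices, with $\xi_t$ in place of $x_t$.*

**Proof** Part (i) is the identity $\mathbb E(x'Qy)^2=\|Q\|_F^2$. For the other parts, note that a given pair shares one date with $2(\tau-2)$ pairs in its block and is disjoint from at most $q\le\tau n$ of them.

The left side of (ii) is the sum of $\mathbb E\langle z,G\widetilde z\rangle^2$ over all columns $z,\widetilde z$ of $Z$. Extend $G$ to $\mathbb R^n\otimes\mathbb R^n$ by zero on antisymmetric matrices. Write $G_{jk}$ for its $n\times n$ blocks, and put $H(y)=(y'G_{jk}y)_{j,k}$. By (B.1) and Cauchy–Schwarz,

$$\mathbb E\|H(y)\|_F^2\le Cn\operatorname{tr}G^2,\qquad \mathbb E(\operatorname{tr}H(y))^2\le(\operatorname{tr}G)^2+Cn\operatorname{tr}G^2 .$$

Identical pairs contribute $\mathbb E(x'H(y)x)^2\le(\operatorname{tr}G)^2+Cn\operatorname{tr}G^2$. Pairs that share one date contribute $\mathbb E\|H(y)\|_F^2$. Disjoint pairs contribute $\operatorname{tr}G^2$. Summing these contributions gives (ii).

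For (iii), take $Q\in\mathbb S$ with $\|Q\|_F=1$. We must sum $\mathbb E[\langle Q,z\rangle\langle z,G\widetilde z\rangle\langle\widetilde z,Q\rangle]$ over the columns.

- Identical pairs contribute at most $C\operatorname{tr}G$, by the spectral decomposition of $G$, Cauchy–Schwarz and (B.2).
- Pairs that share the vector $y$ contribute $\mathbb E\langle w,Gw\rangle$, where $w=(Qyy'+yy'Q)/2$. This is at most $\|G\|\,\mathbb E[|Qy|^2|y|^2]\le Cn\|G\|$.
- Disjoint pairs contribute $\langle Q,GQ\rangle\le\|G\|$.

Summing gives (iii). □

The next lemma is the main estimate. Resolvent potentials and one-sided moment bounds for the smallest eigenvalue are familiar from Srivastava and Vershynin (2013) and Oliveira (2016). Here the independent summands have rank $q$, and the number of regressors is nearly equal to the number of equations.

**Lemma B.2.** *Let Assumptions 1 and 4 hold, with $T(\tau-1)\ge(1+\epsilon)K^2$. Let $\mathcal F_0$ be generated by the factors outside the last $\lfloor\epsilon B/8\rfloor$ blocks. There are an $\mathcal F_0$-measurable variable $\phi\ge0$ with $\mathbb E\phi\le C$, and an event in $\mathcal F_0$ of probability tending to one, on which $A$ is invertible and*

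$$\mathbb E[A^{-1}\mid\mathcal F_0]\preceq\frac{C(1+\phi)}M\,I .$$

**Proof** We have $q=o(D)$, $D=(1+o(1))K^2/2$ and $B\to\infty$. We form three groups of blocks. The first two contain

$$B_1=\lceil(1+\epsilon/4)D/q\rceil\qquad\text{and}\qquad B_2=\lceil\epsilon D/(4q)\rceil$$

blocks. The third consists of the last $B_3=\lfloor\epsilon B/8\rfloor$ blocks. The groups can be chosen disjoint, because $(1-\epsilon/8)M\ge(1+3\epsilon/4)K^2/2$.

Let $M_j=qB_j$, and let $A_j$ be the sum of the $P_b$ in group $j$. Put

$$\nu=\tau n,\qquad G=(A_1+\nu I)^{-1},\qquad\phi=\operatorname{tr}G,\qquad\psi=\mathbb E\phi .$$

*Step 1. The first group leaves few small eigenvalues.* Removing one block from $A_1$ changes $G$ by a positive semidefinite matrix of rank at most $q$ and norm at most $1/\nu$. By the Efron–Stein inequality, $\operatorname{Var}\phi\le B_1q^2/\nu^2\le1$.

Let $Z$ come from one further independent block, and put $H=Z'GZ$ and $A^+=A_1+ZZ'$. The Woodbury identity gives $Z'(A^++\nu I)^{-1}Z=H(I+H)^{-1}$. The $B_1+1$ blocks in $A^+$ are exchangeable, and $\operatorname{tr}[A^+(A^++\nu I)^{-1}]\le D$. Hence

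$$\mathbb E\operatorname{tr}[H(I+H)^{-1}]\le D/B_1 .$$

We now apply Cauchy–Schwarz, Lemma B.1(i)–(ii) and the bound $\nu\operatorname{tr}G^2\le\phi$:

$$q^2\psi^2=(\mathbb E\operatorname{tr}H)^2\le\mathbb E\operatorname{tr}[H(I+H)^{-1}]\cdot\mathbb E\operatorname{tr}[H+H^2]\le\frac{Dq}{B_1}\,(\psi^2+1+C\psi).$$

Thus $(M_1/D-1)\psi^2\le1+C\psi$. Since $M_1/D-1\ge\epsilon/4$, we obtain $\psi\le C$.

*Step 2. The second group removes the regularization.* Let $J_b$ be independent positive semidefinite $D\times D$ matrices, and put $v=\|\sum_b\mathbb EJ_b^2\|$. Then

$$\Pr\Big(\lambda_{\max}\Big(\sum_b(\mathbb EJ_b-J_b)\Big)\ge\tfrac12\Big)\le D\,e^{-1/(8v)} .\tag{B.3}$$

To verify (B.3), we use Lemma 3.4 of Tropp (2012). It states that $\mathbb E\operatorname{tr}\exp(\sum_kH_k)\le\operatorname{tr}\exp(\sum_k\log\mathbb Ee^{H_k})$ for independent symmetric matrices $H_k$. Apply it to the matrices $-tJ_b$ and the constant matrix $t\sum_b\mathbb EJ_b$. Since $\log\mathbb Ee^{-tJ_b}\preceq-t\,\mathbb EJ_b+t^2\,\mathbb EJ_b^2/2$ for $t>0$, the right side is at most $De^{t^2v/2}$. Markov's inequality with $t=1/(2v)$ gives (B.3).

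Condition on the first group. Let $\theta=\nu/M_2$, which is at most $C\tau/K\le1$. For blocks in the second group, take $J_b=\theta G^{1/2}P_bG^{1/2}$. Then $\sum_b\mathbb EJ_b=\nu G$. Lemma B.1(iii) and $\|G\|\le1/\nu$ give

$$v\le C\theta^2M_2(1+\phi)/\nu\le C(1+\phi)\,\tau/K .$$

By Step 1 and Assumption 4, the right side of (B.3) tends to zero in probability. So with probability tending to one, $\theta A_2\succeq\nu I-G^{-1}/2$. On this event,

$$A_0:=A_1+A_2\succeq A_1+\theta A_2\succeq G^{-1}/2 .$$

In particular, $A_0$ is invertible, $\operatorname{tr}A_0^{-1}\le2\phi$, and $\nu\|A_0^{-1}\|\le2$.

*Step 3. The third group controls every direction.* Put

$$\Psi_0=(I-A_3/M_3)A_0^{-1},\qquad \Psi_3=I/M_3,\qquad \Psi=(A_0+A_3)^{-1}.$$

Since $\Psi_0A_0+\Psi_3A_3=I$,

$$\sum_{j\in\{0,3\}}\Psi_jA_j\Psi_j'-\Psi=\sum_{j\in\{0,3\}}(\Psi_j-\Psi)A_j(\Psi_j-\Psi)'\succeq0 .$$

Therefore

$$A^{-1}\preceq\Psi\preceq(I-A_3/M_3)A_0^{-1}(I-A_3/M_3)+A_3/M_3^2 .$$

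The third group is independent of $\mathcal F_0$, and $\mathbb EA_3=M_3I$. Given $\mathcal F_0$, the right side has expectation

$$\frac{B_3}{M_3^2}\Big(\mathbb E[PA_0^{-1}P\mid\mathcal F_0]-q^2A_0^{-1}\Big)+\frac I{M_3}\preceq\frac{C(1+\phi)}{M_3}\,I ,$$

where $P$ belongs to a block of the third group. The inequality follows from Lemma B.1(iii) and Step 2. Finally, $M_3\ge\epsilon M/9$. □

**Lemma B.3.** *Under the conditions of Lemma B.2, for economies in $\mathcal P$ or $\mathcal Q$ and any $\mathcal F_0$-measurable positive semidefinite operator $J$ on $\mathbb S$,*

$$\langle\Delta,J\Delta\rangle=O_p(1)\cdot\frac{\operatorname{tr}J}{NM}.$$

**Proof** By Assumption 2(ii), the conditional covariance of the vector $(y_{st})$ is at most $L\bar s^{\,2}I/N$. By (A.1),

$$\mathbb E[\langle\Delta,J\Delta\rangle\mid F]\le L\bar s^{\,2}\operatorname{tr}(JA^{-1})/N .$$

Apply Markov's inequality given $F$. Then apply it to $\operatorname{tr}(JA^{-1})$ given $\mathcal F_0$, using Lemma B.2. Both $\phi$ and $\bar s$ are $O_p(1)$. □

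**Lemma B.4.** *Let the $f_t$ be i.i.d. $\mathcal N(0,I)$, with $\tau\le K^{1/4}$ and $T(\tau-1)\le(1-\epsilon)K^2$. Let $\Gamma$ be the $M\times M$ Gram matrix of the matrices $(f_sf_t'+f_tf_s')/2$, taken over all pairs. Then $\Gamma$ is invertible with probability tending to one, and $\mathbf 1'\Gamma^{-1}\mathbf 1=O_p(M/K^2)$.*

**Proof** In this proof, form $Z_b$ from $f_t$ in place of $x_t$. Let $\Pi_b$ be the projection on the orthogonal complement of the columns of all other blocks. Its rank $d_b$ is at least $\epsilon K^2/2$. Put

$$H_b=Z_b'\Pi_bZ_b,\qquad\chi_b=\|H_b/d_b-I\|_F^2 .$$

Given the other blocks, Lemma B.1(i)–(ii) with $G=\Pi_b$ gives

$$\mathbb E\chi_b\le Cq\tau K/d_b\le CK^{-1/4}.$$

Under the same conditioning, $\chi_b$ is a nonnegative polynomial of degree eight in Gaussian variables. All $L^p$ norms of such polynomials, for $1\le p<\infty$, are equivalent, with constants that depend only on $p$ and the degree (Janson, 1997, Chapter 5). Taking $p=12$ gives $\Pr(\chi_b>1/4)\le CK^{-3}$. Since $B\le K^2$, we have $H_b\succeq d_bI/2$ for all $b$ with probability tending to one.

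On that event, $\sum_bZ_bu_b=0$ implies $H_bu_b=0$ for every $b$, so $\Gamma$ is invertible. By the Schur complement formula, the diagonal blocks of $\Gamma^{-1}$ are the matrices $H_b^{-1}$. Hence the event

$$E=\big\{\Gamma\text{ is invertible and }\operatorname{tr}\Gamma^{-1}\le4M/(\epsilon K^2)\big\}$$

has probability tending to one.

Changing the sign of any $f_t$ preserves both $E$ and the law of $F$. For two distinct pairs, some date belongs to exactly one of them. Changing the sign at that date reverses the corresponding entry of $\Gamma^{-1}$. All off-diagonal entries therefore have mean zero on $E$, and

$$\mathbb E[\mathbf 1'\Gamma^{-1}\mathbf 1;E]=\mathbb E[\operatorname{tr}\Gamma^{-1};E]\le4M/(\epsilon K^2).$$

The claim follows from Markov's inequality. □
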